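\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sign}{\operatorname{sign}}

\title{Two rewards per synapse: a sharp threshold for learning from\\ unspecific reinforcement in layered networks with Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pupil classifies series of $L$ patterns and is told, after each series, only how many of its answers were wrong. We determine how many such rewards are needed for learning. The patterns are Gaussian in $N$ dimensions. The teacher has a fixed number $K$ of first-layer units with random real weights, followed by any fixed piecewise polynomial network that depends on all $K$ directions. For large $L$ with $L=O(N)$ there is a sharp threshold at $2KN$ rewards, two per synapse, whatever the upper layers are. Below it the generalization error of every pupil, however it adapts its answers, exceeds a positive constant independent of $L$ and $N$. Above it the error can be brought within a constant factor of the best achievable when every answer is corrected. The threshold survives rounding of the error count on scales $o(\sqrt L)$ and disappears for rounding on the scale $\sqrt L$. For arbitrary classes and pattern distributions, any fixed number above two of rewards per VC dimension gives vanishing error as $L\to\infty$, and the number two is optimal. Computing time is not restricted.
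\end{abstract}

\section{Introduction}

Two questions can be asked about a given kind of feedback: what a particular mechanism achieves with it, and what it allows any mechanism to achieve. The second provides the scale on which answers to the first are judged. We take it up here for \emph{unspecific} reinforcement, where a learner makes a long series of decisions and receives one number for the whole series.

K\"uhn and Stamatescu \cite{KS} cast this situation as a teacher--pupil problem in which the pupil learns only its average error over $L$ patterns. They showed that a two step Hebbian rule can lead a perceptron to perfect generalization, and left open both optimal learning and multi-layer architectures. The rule was later studied for structured patterns \cite{BKS} and for committee machines \cite{KS2,BeKS}, where the feedback is unspecific with respect to the hidden units as well as the time steps. Policy gradient rules have been analysed in a similar setting \cite{Patel}. These works concern particular algorithms.

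Optimal errors are known for perceptrons and committee machines when each observation belongs to one independent example \cite{Barbier,Aubin}. This excludes our problem, in which an observation involves many patterns and depends on the pupil's own answers. A pupil that always answers $+1$ faces the problem of learning from label proportions. For this there are polynomial time algorithms for Gaussian perceptrons \cite{BSR}, and general sample bounds that hold up to constant or logarithmic factors \cite{Li,Busa}. To our knowledge no sharp threshold has been established in either problem.

We shall prove that there is one, and that it lies at two rewards per synapse. This holds for Gaussian patterns, for large $L$ up to the order of the input dimension, and for every non-redundant piecewise polynomial network with a fixed number of first-layer units. Below the threshold, long series cannot make the error small. Above it, a reward for $L$ answers is worth, up to a constant factor, as much as $L$ individual corrections.

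The number two has a heuristic explanation. Two networks that disagree on a fraction $\epsilon$ of the patterns produce error counts that differ by a random walk of about $L\epsilon$ steps. As a function of the weights, the reward is thus as rough as Brownian motion. Level sets of such a function have codimension $1/2$ \cite{Kahane}, so each reward removes half a dimension from the set of possible teachers.

A related factor two is familiar from coin weighing \cite{ER}, where it arises because a count carries about $\frac12\log L$ nats. In our problem, with $\beta$ rewards per synapse, that argument gives only an error of at least $L^{-\beta/2}$ in order of magnitude, which leaves room for learning at every $\beta>0$. A further difficulty is that the pupil chooses the signs of the random walk, and may do so after seeing all $L$ patterns. We overcome it by drawing a number of possible teachers proportional to the input dimension. The cost of summing over \emph{all} sequences of answers is then shared among these replicas and becomes harmless.

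Several tools are borrowed: version space entropies and error shells \cite{HKS,HKST}, the ghost sample \cite{BEHW}, energy integrals \cite{Kahane}, successive conditioning as in the theory of local nondeterminism \cite{Berman}, and the use of a few revealed labels to weaken posterior correlations \cite{Montanari}.

Section 2 defines the problem and section 3 states the results. Section 4 contains the arguments that apply to general classes, and section 5 the geometry of layered networks and the bound for arbitrary pupils. We discuss the findings in section 6.

\section{Layered networks under unspecific reinforcement}

The teacher answers a pattern $\xi\in\R^N$ with
\begin{equation}
t=f_B(\xi)=g(B\xi).
\end{equation}
Here $B$ is a $K\times N$ matrix with orthonormal rows, drawn from the rotation invariant law $\sigma$. The number of synapses to be learned is $W=KN$. The function $g:\R^K\to\{\pm1\}$ describes the rest of the network. It is known, does not depend on $N$, and has two properties:
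\begin{itemize}
\item[I.] Its value is determined by the signs of finitely many polynomials.
\item[II.] No direction is redundant: there is no $a\neq0$ in $\R^K$ with $g(h+\lambda a)=g(h)$ for almost all $(h,\lambda)$.
\end{itemize}
Property I holds for networks of any depth made of threshold, rectified linear or polynomial units. Both properties hold for every Boolean function of $\sign h_1,\dots,\sign h_K$ that depends on all its arguments. This includes the perceptron, the committee machine and the parity machine.

There are $M\ge1$ training periods. In period $q$ the pupil receives independent standard Gaussian patterns $\xi^{(q,l)}$, $l=1,\dots,L$, and gives answers $s^{(q,l)}=\pm1$. It is then told the number of its errors,
\begin{equation}
y_q=\frac12\sum_{l=1}^L\big|t^{(q,l)}-s^{(q,l)}\big| ,
\end{equation}
which we call the reward. At the end it proposes a classifier $\hat f$ of any form. Its generalization error is
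\begin{equation}
\epsilon_g=\epsilon(\hat f,f_B),\qquad \epsilon(f,f')=\Prob_\xi\big(f(\xi)\ne f'(\xi)\big).
\end{equation}
We write $\beta=M/W$ for the number of rewards per synapse. The \emph{version space} $\V$ is the set of teachers that would have returned the observed rewards for the answers actually given. The \emph{Gibbs rule} draws $\hat f$ from $\sigma$ conditioned on $\V$.

Three points about this setting will be used.
\begin{itemize}
\item[a)] A \emph{pupil} is any procedure whose answers in period $q$ depend on a private random seed, the patterns of periods $1,\dots,q$, and $y_1,\dots,y_{q-1}$. It may inspect a whole period before answering, or change its weights after each pattern as in \cite{KS}.
\item[b)] A pupil is \emph{steady} if it selects a possibly noisy rule at the start of each period and applies it independently to the $L$ patterns. Examples are a network updated between periods, coin tossing, and the constant answer $+1$.
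\item[c)] Fix the patterns and the seed. The rewards are then a function of the teacher's $ML$ answers, and by induction on $q$ the set of teachers producing the observed rewards is exactly $\V$. So the Gibbs rule samples the posterior, and
\begin{equation}
H=\E\log\frac1{\sigma(\V)}
\end{equation}
is the entropy of the rewards given patterns and seed. If $f$ is the teacher and $f'$ a Gibbs sample, the triangle inequality shows that every proposal $\hat f$ obeys
\begin{equation}\label{tri}
\E\,\epsilon_g\ge\tfrac12\,\E\,\epsilon(f,f').
\end{equation}
\end{itemize}
Expectations include the teacher, and logarithms are natural. Except in Theorem \ref{t2} we assume throughout that $ML\le2^W$.

\section{Results}

\begin{theorem}\label{t1}
Let $g$ satisfy I and II, and let the patterns be Gaussian. There are $C,c>0$, depending only on $g$, such that the following holds for $0<\delta\le1$ and $N\ge C/\delta$.
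\begin{itemize}
\item[a)] If $M\le(2-\delta)W$, every pupil has
\[
\E\,\epsilon_g\ \ge\ \exp\Big[-\frac C\delta\Big(1+\frac L{\delta N}\Big)\Big].
\]
\item[b)] If $M\ge(2+\delta)W$, every steady pupil that ends with the Gibbs rule has
\[
\E\,\epsilon_g\ \le\ e^{C/\delta}\,\frac W{ML}.
\]
\item[c)] If $ML\ge W$, even a learner that is told all $ML$ correct answers has $\E\,\epsilon_g\ge cW/(ML)$.
\end{itemize}
\end{theorem}

Let $N,L\to\infty$ with $L=O(N)$ and $\beta$ fixed. The smallest achievable mean error then stays bounded away from zero for $\beta<2$, and is of exact order $1/L$ for $\beta>2$. In the time variable $\alpha=ML/N$ of \cite{KS}, the transition is at $\alpha=2KL$. Since the constant pupil is steady, the same threshold holds for learning from label proportions.

The restriction $L=O(N)$ cannot be dropped. Take a perceptron, and let the pupil answer $\sign\xi_i$ throughout period $i=1,\dots,N$. Then $y_i/L$ has mean $\pi^{-1}\arccos B_i$ and variance at most $1/(4L)$. The weights $J_i=\cos(\pi y_i/L)$ therefore give
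\[
\E\,\epsilon_g\le\E|J-B|\le\tfrac\pi2\sqrt{N/L}.
\]
So one reward per synapse suffices as soon as $L/N\to\infty$.

The definitions of section 2 make sense for any class of $\pm1$-valued functions, any prior $\sigma$ on it and any distribution of independent patterns, under the usual measurability conventions. Two conditions, with a constant $A\ge1$, express that the class has $W$ degrees of freedom:
\begin{itemize}
\item[(G)] Any $m\ge W$ patterns are classified in at most $(Am/W)^W$ ways.
\item[(V)] $\sigma\{f':\epsilon(f,f')\le r\}\le(Ar)^W$ for every $f$ in the class and every $r\ge2^{-W}$.
\end{itemize}

\begin{theorem}\label{t2}
Assume only (G), let $\beta>2$, and let the pupil answer by tossing coins. For every pattern distribution and every teacher $f$ in the class, with probability at least $1-2^{1-W}$, all $f'\in\V$ satisfy
\[
\epsilon(f,f')\le 8\,(4A\beta)^{2/\beta}\,L^{-(1-2/\beta)} .
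\]
\end{theorem}

By Sauer's lemma \cite{BEHW}, a class of VC dimension $W$ satisfies (G) with $A=e$. For fixed $\beta>2$ its error thus tends to zero in probability as $L\to\infty$; this also holds for bounded $W$, see (\ref{pac}). The perceptron has VC dimension $N$, so by Theorem \ref{t1}a no smaller constant has this property uniformly in the dimension. Theorem \ref{t2} covers in particular the binary patterns of \cite{KS}.

\begin{theorem}\label{t3}
Assume (G) and (V). There are $C,c>0$, depending only on $A$, such that for $0<\delta\le1$ and $W\ge C/\delta$ statements b) and c) of Theorem \ref{t1} hold. Moreover, if $M\le(2-\delta)W$, every steady pupil has
\begin{equation}\label{steady}
\E\,\epsilon_g\ge\exp\Big[-\frac C\delta\Big(1+\frac LW\Big)\Big]-2^{-W}.
\end{equation}
\end{theorem}

We shall see that our networks satisfy (G) and (V). They continue to do so for structured patterns drawn from two equally likely unit Gaussian clusters centred at $\pm\mu$, with $|\mu|$ bounded, because this density is at least $e^{-|\mu|^2/2}$ times the standard one.

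The last result shows how finely graded the reward has to be.

\begin{theorem}\label{t4}
In the setting of Theorem \ref{t3}, let the pupil be told only $\lfloor y_q/\tau\rfloor$, where $\tau\ge1$ is an integer.
\begin{itemize}
\item[a)] If $\tau\le\sqrt L$ and $M=\lceil(2+\delta)W\rceil$, coin tossing followed by the Gibbs rule gives $\E\log(1+L\epsilon_g/\tau^2)\le C/\delta$.
\item[b)] For every $\beta$, every pupil has
\[
\E\,\epsilon_g\ge\exp\Big[-C\Big(1+\frac LW+\beta\log\big(2+\sqrt L/\tau\big)\Big)\Big]-2^{-W}.
\]
\end{itemize}
\end{theorem}

Rounding cannot help the pupil, so the earlier lower bounds remain valid. For $\tau=o(\sqrt L)$ the threshold therefore stays at $\beta=2$, with an error $O(\tau^2/L)$ in probability above it. For $\tau$ of order $\sqrt L$, with $W\to\infty$ and $L=O(W)$, no fixed $\beta$ makes the error vanish.

\section{Version space analysis}

In this section the class and the pattern distribution are arbitrary, and $f$ denotes the teacher. The constants $C,c$ may change from line to line.

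A reward has $L+1$ possible values, and a pupil can spread it over this range by correlating its answers with the teacher's. We first show that this gains at most $L$ nats over the whole training.

\begin{lemma}\label{ent}
For every prior and every pupil, $H\le M(\frac12\log L+3)+L$.
\end{lemma}

\begin{proof}
Let $T$ consist of $L$ further independent patterns together with the teacher's answers to them. The pupil does not see $T$. These answers have entropy at most $L$, so
\[
H\le L+\sum_qH_q,
\]
where $H_q$ is the entropy of $y_q$ given $T$, the seed, the earlier periods and the patterns of period $q$.

Condition on the seed and the earlier periods. For each point $\xi$ regard
\[
R(\xi)=f(\xi)-\E[f(\xi)\mid T]
\]
as a vector in the Hilbert space of square integrable functions of $(f,T)$. Its norm is at most 1. For any square integrable $\phi$, the empirical mean over $T$ estimates $\E_\xi[\phi f]$ with mean square error at most $\E_\xi\phi^2/L$. The conditional expectation does at least as well, so $\|\E_\xi[\phi R]\|^2\le\E_\xi\phi^2/L$. Passing to the adjoint map gives
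\begin{equation}\label{adj}
\E_\xi\langle u,R(\xi)\rangle^2\le\|u\|^2/L .
\end{equation}

Put $R_l=R(\xi^{(q,l)})$, and let $\eta_l$ be independent fair signs. By (\ref{adj}), symmetrization and the contraction principle \cite{LT},
\begin{align}
\E\max_{s\in\{\pm1\}^L}\Big\|\sum_ls_lR_l\Big\|
&=\E\sup_{\|u\|\le1}\sum_l|\langle u,R_l\rangle|\nonumber\\
&\le\sqrt L+2\,\E\Big\|\sum_l\eta_lR_l\Big\|\le3\sqrt L .\label{sym}
\end{align}
The patterns of period $q$ are independent of $(f,T)$, and they determine the answers $s_l$. Given these patterns, the conditional variance of $y_q$ given $T$ has mean $\frac14\|\sum_ls_lR_l\|^2$. An integer variable of variance $v$ has entropy at most $\frac12\log[2\pi e(v+\frac1{12})]$. Jensen's inequality and (\ref{sym}) now give
\[
H_q\le\log\Big[\sqrt{2\pi e}\,\Big(\tfrac32\sqrt L+\tfrac1{\sqrt{12}}\Big)\Big]\le\tfrac12\log L+3 .\qedhere
\]
\end{proof}

Next we bound the chance that a wrong candidate survives. We use the elementary inequality
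\begin{equation}\label{elem}
\int_0^1e^{-\lambda x}dx\le(1+\lambda/2)^{-1},\qquad\lambda\ge0 .
\end{equation}

\begin{lemma}\label{coll}
For a steady pupil, a fixed teacher $f$ and a fixed candidate $f'$,
\[
\Prob(f'\in\V)\le\big(1+L\,\epsilon(f,f')/2\big)^{-M/2}.
\]
\end{lemma}

\begin{proof}
Condition on the past and on the rule selected for the current period. The number $m$ of patterns on which $f$ and $f'$ disagree is binomial with parameters $L$ and $\epsilon=\epsilon(f,f')$. Given $m$, the difference of the two error counts is a sum of $m$ independent, identically distributed signs. Its probability of vanishing is largest for fair signs, and is at most $(1+m)^{-1/2}$. Finally,
\[
\E(1+m)^{-1}=\int_0^1(1-\epsilon x)^Ldx\le(1+L\epsilon/2)^{-1}
\]
by (\ref{elem}). Apply the Cauchy--Schwarz inequality and multiply over the periods.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
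Let $r\ge8/L$, and draw $ML$ additional ghost patterns. By Chebyshev's inequality, a fixed candidate with error at least $r$ disagrees with $f$ on at least $rML/2$ of them with probability at least $\frac12$. So the probability that $\V$ contains a candidate with error at least $r$ is at most twice the probability that it contains one with at least $rML/2$ disagreements among all $2ML$ patterns.

Condition on the unordered collection of these patterns. Fix one of its at most $(2A\beta L)^W$ classifications, with $D\ge rML/2$ disagreements. These occupy a uniformly random $D$-subset of the $2ML$ positions. Let $m_q$ of them fall into period $q$. Over the coin tosses, the classification reproduces all rewards with probability at most $\prod_q(1+m_q)^{-1/2}$.

Give weight $1-x_q\in[0,1]$ to the positions of period $q$, and weight 1 to the ghost positions. Maclaurin's inequality yields
\[
\E\prod_q(1-x_q)^{m_q}\le\Big(1-\frac1{2M}\sum_qx_q\Big)^D\le\prod_qe^{-Lrx_q/4}.
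\]
Integration over $x_1,\dots,x_M$ gives $\E\prod_q(1+m_q)^{-1}\le(1+Lr/8)^{-M}$. By Cauchy--Schwarz and a union bound,
\begin{equation}\label{pac}
\Prob\big(\exists f'\in\V:\ \epsilon(f,f')\ge r\big)\le2\,(2A\beta L)^W(1+Lr/8)^{-M/2}.
\end{equation}
The choice $r=(8/L)(4A\beta L)^{2/\beta}$ completes the proof.
\end{proof}

Two further inequalities will be used repeatedly. If $f'$ is a Gibbs sample and $\Phi\ge1$, two applications of Jensen's inequality give
\begin{equation}\label{jen}
\E\log\Phi(f,f')\le H+\log\E\int_\V\Phi(f,f'')\,d\sigma(f'') .
\end{equation}
If a function $\rho$ with values in $[0,1]$ satisfies $\sigma\{\rho\le r\}\le\Lambda r^{p}$ for all $r>0$, with $p\le W$, then integration by parts gives
\begin{equation}\label{mom}
\int\rho^{-p'}d\sigma\le1+W\Lambda\qquad(0\le p'\le p-1).
\end{equation}
Under (V) this applies to $\tilde\epsilon=\max\{\epsilon(f,\cdot),2^{-W}\}$, with $p=W$ and $\Lambda=A^W$.

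\begin{proof}[Proof of Theorem \ref{t3}]
Let $\Pi=(A\beta L)^W$. For $ML\ge W$ this bounds the number of classifications of the training patterns.

\emph{Statement b).} Given patterns and seed, the possible version spaces partition the class into at most $\Pi$ cells. Hence $\Prob(\sigma(\V)\le\lambda)\le\lambda\Pi$ for all $\lambda>0$. Put $S(r)=\E\,\sigma\{f'\in\V:\epsilon(f,f')\ge r\}$. The Gibbs rule has
\[
\Prob(\epsilon_g\ge r)\le\inf_\lambda\big[\lambda\Pi+S(r)/\lambda\big]=2\sqrt{\Pi S(r)} .
\]
Write $x=\beta Lr$. The quantity $(1+x/2\beta)^{\beta/2}$ increases with $\beta$, so it is at least $(x/6)^{1+\delta/2}$. Apply (V) and Lemma \ref{coll} in each shell $2^jr\le\epsilon<2^{j+1}r$. With $x_0=6(12A^2)^{2/\delta}$ we obtain, for $x\ge x_0$ and $\delta W\ge8$,
\[
\Pi S(r)\le\sum_{j\ge0}\Big[12A^2\,(2^jx/6)^{-\delta/2}\Big]^W\le2\,(x/x_0)^{-\delta W/2}.
\]
Thus $\Prob(\beta L\epsilon_g\ge x)\le3(x_0/x)^2$, and $\E\,\epsilon_g\le4x_0/(\beta L)$. Only radii above $W/(ML)$ were used in (V).

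\emph{Statement c).} Fix the patterns, the seed and one classification. These determine the learner's proposal. The teachers within distance $r$ of the proposal lie within $2r$ of one another, so they have measure at most $(2Ar)^W$. For $r=1/(4A^2\beta L)$ and $W\ge2A^2$ we get $\Prob(\epsilon_g\le r)\le\Pi(2Ar)^W=2^{-W}$.

\emph{The bound (\ref{steady}).} Since $L\le2^W$, Lemma \ref{coll} implies $\Prob(f'\in\V)\le(L\tilde\epsilon/2)^{-M/2}$. Take $\Phi=\tilde\epsilon^{\,-\delta W/4}$. As $M/2+\delta W/4\le W-1$, (\ref{mom}) gives
\[
\E\int_\V\Phi\,d\sigma\le(2/L)^{M/2}(1+WA^W).
\]
When this and Lemma \ref{ent} are inserted in (\ref{jen}), the terms $\frac M2\log L$ cancel. We are left with
\[
\tfrac14\delta W\,\E\log(1/\tilde\epsilon)\le CW+L.
\]
Jensen's inequality and (\ref{tri}) finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Now $\V$ and $H$ refer to the rounded rewards. Inequalities (\ref{tri}) and (\ref{jen}) are unchanged.

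a) Put $r=\tau^2/L$. Reveal the correct answers to $\lceil3W/r\rceil$ additional patterns. By (G) this costs entropy at most $W\log(4A/r)$. The argument for statement b) above, with periods of length one and $\delta=1$, builds from them a classifier with mean error at most $Cr$. Against coin tosses, its error count in a period differs from the teacher's by at most $CLr=C\tau^2$ in mean square. Each rounded reward therefore has bounded conditional entropy, and
\[
H\le W\log(1/r)+CW .
\]
A fair walk of $m$ steps ends within $\tau$ of the origin with probability at most $C\tau(1+m)^{-1/2}$. As in Lemma \ref{coll}, a candidate at distance $\epsilon$ survives a period with probability at most
\[
\min\{1,\,C\tau(1+L\epsilon/2)^{-1/2}\}\le C(1+\epsilon/r)^{-1/2}.
\]
For $\Phi=(1+\epsilon/r)^{\delta W/4}$, summing (V) over dyadic shells gives
\[
\E\int_\V\Phi\,d\sigma\le C^W\,\E\int(1+\epsilon/r)^{-W-1}d\sigma\le(Cr)^W .
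\]
The claim follows from (\ref{jen}).

b) The standard deviation of $\lfloor y_q/\tau\rfloor$ exceeds that of $y_q/\tau$ by at most 1. The proof of Lemma \ref{ent} thus gives $H\le L+CM\log(2+\sqrt L/\tau)$. Apply (\ref{jen}) and (\ref{mom}) with $\Phi=\tilde\epsilon^{\,1-W}$, and then Jensen's inequality and (\ref{tri}).
\end{proof}

\section{Analysis of layered networks with arbitrary pupils}

We return to the networks of section 2. Constants now depend only on $g$. Lemma \ref{coll} fails for general pupils, which can arrange their answers so that a chosen pair of networks often receives equal rewards. We therefore need a bound that holds for all sequences of answers at once. Its source of randomness will be a single component of each pattern.

For weights $b$ and a unit vector $u\in\R^N$, redraw the component of $\xi$ along $u$, and let $p$ be the probability that $f_b$ then answers $+1$. Define
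\begin{equation}
v(b,u,\xi)=p(1-p),\qquad \Gamma_q(b,u)=\sum_{l=1}^Lv(b,u,\xi^{(q,l)}).
\end{equation}
These quantities do not depend on the components of the patterns along $u$.

\begin{lemma}\label{zone}
There are sets $Z_{i,r}\subset\{h\in\R^K:|h|\le C\}$, for $1\le i\le K$ and $0<r\le1$, of standard Gaussian measure at least $cr$, with the following property. Whenever $|bu|\ge r$, there is an $i$ such that for all $\xi$
\begin{equation}\label{vlow}
v(b,u,\xi)\ge c\,e^{-(u\cdot\xi)^2}\,\mathbf 1\{b\xi\in Z_{i,r}\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the product of the distinct irreducible factors of the non-constant polynomials in I. The set $\Sigma=\{P=0,\ \nabla P=0\}$ has dimension at most $K-2$. Near a point outside $\Sigma$, either $g$ is constant almost everywhere, or it takes opposite constant values on the two sides of a smooth hypersurface through that point.

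The normals at points of the second kind span $\R^K$. Otherwise they are all orthogonal to some $a\ne0$, and the distributional derivative of $g$ along $a$ vanishes off $\Sigma$. Almost every line parallel to $a$ misses $\Sigma$, so this contradicts II.

Choose such points $h_1,\dots,h_K$ with linearly independent unit normals $\nu_i$. There is $\kappa>0$ with $\max_i|\nu_i\cdot a|\ge\kappa|a|$ for all $a$. Near $h_i$ we have $g=\sign\psi_i$ wherever $\psi_i\neq0$, for a smooth $\psi_i$ with $\psi_i(h_i)=0$ and, after orienting $\nu_i$, $\nabla\psi_i(h_i)=\nu_i$. Choose $0<\eta\le1$ such that this representation and $|\nabla\psi_i-\nu_i|\le\kappa/2$ hold within distance $2\eta$ of $h_i$. Put
\[
Z_{i,r}=\{h:\ |h-h_i|\le\eta,\ |\psi_i(h)|\le\kappa\eta r/4\}.
\]
This set contains a layer of thickness $cr$ around a fixed piece of hypersurface, which gives the bound on its measure.

Let $a=bu$, so that $r\le|a|\le1$, and pick $i$ with $|\nu_i\cdot a|\ge\kappa|a|$. For $h\in Z_{i,r}$ the function $\lambda\mapsto\psi_i(h+\lambda a)$ is monotone on $[-\eta,\eta]$, with slope at least $\kappa r/2$ in absolute value. Hence $g(h+\lambda a)$ has opposite values on $(\eta/2,\eta)$ and $(-\eta,-\eta/2)$. Redrawing $z=u\cdot\xi$ moves $h=b\xi$ to $h+\lambda a$, where $\lambda$ is normal with mean $-z$ and variance 1. Its density on $[-1,1]$ is at least $ce^{-z^2}$. So both $p$ and $1-p$ are at least $ce^{-z^2}$, and (\ref{vlow}) follows.
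\end{proof}

For a proper subspace $E\subset\R^N$ let
\[
d(b,E)=\max\{|bu|:\ u\perp E,\ |u|=1\}\in[0,1].
\]

\begin{lemma}\label{geo}
If $E$ contains the rows of $b'$, then $\epsilon(f_b,f_{b'})\ge c\,d(b,E)$. Moreover, for every proper subspace $E$ and every $r>0$,
\begin{equation}\label{vol}
\sigma\{b:\ d(b,E)\le r\}\le e^{9W}\,r^{K(N-\dim E)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ attain $d=d(b,E)>0$. The answer $f_{b'}(\xi)$ does not depend on $u\cdot\xi$, so $\epsilon(f_b,f_{b'})\ge\E_\xi v(b,u,\xi)$. Given $b\xi=h$, the second moment of $u\cdot\xi$ is at most $1+|h|^2$. Now (\ref{vlow}) with $r=d$ and Jensen's inequality give the first claim.

A standard Gaussian $K\times N$ matrix can be written as $G=(GG^T)^{1/2}b$, where $b$ has law $\sigma$ and is independent of $GG^T$. Since $\E\|G\|\le2\sqrt N$, the event $\|G\|\le4\sqrt N$ has probability at least $\frac12$. If in addition $d(b,E)\le r$, the projections of the rows of $G$ on $E^\perp$ have total squared length at most $16Wr^2$. This total is a $\chi^2$ variable with $m=K(N-\dim E)$ degrees of freedom, and
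\[
\Prob(\chi^2\le16Wr^2)\le e^{8W}\,\E\,e^{-\chi^2/2r^2}\le e^{8W}r^m .\qedhere
\]
\end{proof}

Taking for $E$ the row space of $b'$, we see that a ball of radius $r$ has measure at most $e^{9W}(r/c)^{W-K^2}$. For $r\ge2^{-W}$ this is at most $(Ar)^W$, which is (V).

Condition (G) follows from I and Warren's theorem \cite{Warren,GJ}: $m\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDm/W)^W$ sign vectors in $\{-1,0,1\}^m$. Theorem \ref{t3} therefore proves parts b) and c) of Theorem \ref{t1}.

For part a) we need $\Gamma_q(b,u)$ to be of order $L|bu|$ even when $u$ is chosen after the patterns have been seen.

\begin{lemma}\label{typ}
For fixed $b$, let $Y(b)$ be the positive part of
\[
\sup_{|u|=1}\ \sum_{q=1}^M\log\frac{L|bu|}{1+\Gamma_q(b,u)} .
\]
Then $\E\,Y(b)\le C(M+N)$.
\end{lemma}

\begin{proof}
Only vectors with $|bu|>1/L$ matter. Choose $r\in\{1,\frac12,\frac14,\dots\}$ with $r\le|bu|<2r$, and then $i$ from Lemma \ref{zone}. As $L\le2^W$, at most $K(W+2)$ pairs $(i,r)$ occur. For each pair let $S_q=\{l:b\xi^{(q,l)}\in Z_{i,r}\}$. By (\ref{vlow}) and Jensen's inequality,
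\begin{equation}\label{split}
\sum_q\log\frac{L|bu|}{1+\Gamma_q}\le CM+\sum_q\log\frac{Lr}{1+|S_q|}+\sum_{q:\,S_q\ne\emptyset}\frac1{|S_q|}\sum_{l\in S_q}(u\cdot\xi^{(q,l)})^2 .
\end{equation}

For a fixed pair, the $|S_q|$ are independent binomial variables with success probability at least $cr$. Hence $\E[Lr/(1+|S_q|)]\le1/c$, and the exponential of the first sum on the right has mean at most $c^{-M}$. The positive part of its maximum over the pairs therefore has mean at most $C(M+N)$.

The last sum equals $|DXu|^2$. Here $X$ is the $ML\times N$ matrix of patterns, and $D$ is diagonal, with entry $|S_q|^{-1/2}$ at $(q,l)$ if $l\in S_q$ and 0 otherwise. Thus $\|D\|\le1$ and $\operatorname{tr}D^2\le M$. Write $X=Xb^Tb+X_\perp$. The sets $Z_{i,r}$ are bounded, so $|DXb^Tbu|^2\le CM$.

The matrix $D$ depends only on $Xb^T$, which is independent of $X_\perp$. For a standard Gaussian matrix $G$ with $N$ columns, the Chevet--Gordon inequality \cite{Gordon} states that
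\[
\E\|DG\|\le(\operatorname{tr}D^2)^{1/2}+\|D\|\sqrt N.
\]
Given $D$, the norm $\|DX_\perp\|$ is therefore a 1-Lipschitz function of a standard Gaussian matrix, with mean at most $\sqrt M+\sqrt N$. Gaussian concentration and a union bound give $\E\max_{i,r}\|DX_\perp\|^2\le C(M+N)$. This bounds the last sum in (\ref{split}) uniformly in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}a]
By fixing the seed we may take the pupil to be deterministic. Put
\[
n=\Big\lfloor\frac{\delta N}{4K}\Big\rfloor\ge2,\qquad p=K(N-nK),
\]
so that $p-M/2\ge\delta W/4$.

\emph{Step 1: a weight on $n$ replicas.} For $\mathbf b=(b_1,\dots,b_n)$ let $E_j$ be the span of the rows of $b_1,\dots,b_{j-1}$, and let $d_j=d(b_j,E_j)$. For $\sigma^n$-almost all $\mathbf b$ we have $d_j>0$. Choose, measurably in $\mathbf b$, a unit vector $u_j\perp E_j$ with $|b_ju_j|=d_j$. It is a combination of the projections of the rows of $b_j$ on $E_j^\perp$, so it lies in $E_{j+1}$. Define
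\[
Q(\mathbf b)=\prod_{j=1}^ne^{-10W}d_j^{-p}.
\]
We have $p\le K(N-\dim E_j)-1$. Integrating over $b_n,\dots,b_1$ in turn, and using (\ref{vol}) and (\ref{mom}), we get
\begin{equation}\label{Q}
\int Q\,d\sigma^n\le1 .
\end{equation}

\emph{Step 2: a fixed record.} A record $\omega$ is a list of $ML$ answers and $M$ rewards. There are at most $[2^L(L+1)]^M\le4^{ML}$ records. Let $\chi_q(b,\omega)$ be 1 if teacher $b$, on the patterns of period $q$, returns the reward listed in $\omega$ for the answers listed in $\omega$. Let it be 0 otherwise. Define
\[
F_\omega(\mathbf b)=\prod_{j=1}^n\prod_{q=1}^M\tfrac12\,\chi_q(b_j,\omega)\sqrt{1+\Gamma_q(b_j,u_j)} .
\]
We claim that, for fixed $\omega$ and $\mathbf b$, the average over the patterns satisfies
\begin{equation}\label{F}
\E\,F_\omega(\mathbf b)\le1 .
\end{equation}

By Fourier inversion, a sum of independent Bernoulli variables with total variance $\Gamma$ takes any given value with probability at most
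\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\Gamma\theta^2/\pi^2}d\theta\le\frac2{\sqrt{1+\Gamma}} .
\]
Average first over the components of all patterns along $u_n$. The factors with $j<n$ depend only on the projections of the patterns on $E_n$, which is orthogonal to $u_n$. They stay fixed, and so do the $\Gamma_q(b_n,u_n)$. The error indicators of $b_n$ are conditionally independent. Their total variance in period $q$ is $\Gamma_q(b_n,u_n)$, whatever answers $\omega$ lists. So the product of the factors with $j=n$ has average at most 1. Repeating the argument for $j=n-1,\dots,1$ proves (\ref{F}).

\emph{Step 3: the actual record.} By (\ref{Q}) and (\ref{F}),
\[
\E\sum_\omega\int F_\omega Q\,d\sigma^n\le4^{ML}.
\]
Keep only the term of the record that actually occurred. For this record $F_\omega$ is supported on $\V^n$, so the integral is $\sigma(\V)^n$ times the mean of $F_\omega Q$ over $n$ independent Gibbs samples $b_1,\dots,b_n$. Jensen's inequality gives
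\begin{equation}\label{key}
\E\log\big[F_\omega(\mathbf b)\,Q(\mathbf b)\big]\le nH+ML\log4 .
\end{equation}
On $\V^n$ all indicators equal 1. By the definition of $Y$, and since $M\le2W$,
\[
\log(F_\omega Q)\ge\sum_{j=1}^n\Big[\frac M2\log L+\Big(p-\frac M2\Big)\log\frac1{d_j}-\frac12Y(b_j)-12W\Big].
\]

Each single $b_j$ is a posterior sample. Its joint law with the patterns is that of the teacher, so it is independent of them. Lemma \ref{typ} therefore gives $\E\,Y(b_j)\le CW$. Insert this and Lemma \ref{ent} into (\ref{key}). The terms $\frac{nM}2\log L$ cancel, leaving
\begin{equation}\label{fin}
\frac{\delta W}4\sum_{j=1}^n\E\log\frac1{d_j}\le n(CW+L)+ML\log4 .
\end{equation}

\emph{Step 4: the error.} All terms on the left of (\ref{fin}) are non-negative, and $n\ge\delta N/(8K)$. Hence some $j\ge2$ satisfies
\[
\E\log\frac1{d_j}\le\frac C\delta\Big(1+\frac L{\delta N}\Big).
\]
The space $E_j$ contains the rows of $b_1$, so $\epsilon(f_{b_1},f_{b_j})\ge c\,d_j$ by Lemma \ref{geo}. The pair $(b_1,b_j)$ is distributed like the teacher and a Gibbs sample. By (\ref{tri}) and Jensen's inequality,
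\[
\E\,\epsilon_g\ge\tfrac c2\,\E\,d_j\ge\tfrac c2\exp(\E\log d_j),
\]
which is the claim.
\end{proof}

\section{Summary and Discussion}

We have determined how many error counts are needed to learn a layered network with a fixed number of first-layer units from long series of Gaussian patterns, for $L=O(N)$. The outcome has two parts.

\noindent a) Below two rewards per synapse the error stays of order one for every pupil. No schedule of learning parameters, no replay and no exploration strategy changes this. In particular, on Gaussian patterns the two step Hebbian rule must pass through an initial phase whose length in $\alpha$ is at least proportional to $L$, and so must any rule that replaces it.

\noindent b) Above two rewards per synapse, the missing information about which answers were wrong costs only a constant factor. No exploration is needed, since the pupil may answer with its current network throughout.

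The threshold counts synapses and does not depend on the upper layers. K\"uhn and Stamatescu compared the unspecificity of their feedback in time with that of a committee machine in space \cite{KS,KS2}. As far as the threshold is concerned, the two do not compound: a committee machine needs as many rewards per synapse as a perceptron.

Some questions are not settled here. The Gibbs rule is not known to be efficient in this setting, and we make no claim that a local or polynomial time rule reaches the threshold in a layered network. The dependence of our constants on $\delta$ is crude, so the behaviour at $\beta=2$ is undetermined. The lower bound for arbitrary pupils uses Gaussian patterns and fixed $K$; for other classes satisfying (G) and (V) it is proved only for steady pupils. Finally, our patterns do not depend on earlier answers. Extending the threshold to an agent whose decisions determine what it sees next would bring it closer to the path problems that motivated the model.

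\end{document}
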